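# Dueling Bandit: Fewer Than log₂ T Flips Hijack Every Optimal Learner

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lyu, Yang, Liu and Lai showed that a post-action attacker can steer the Relative Upper Confidence Bound (RUCB) algorithm to any target arm by flipping $\mathcal O(K\ln T)$ comparisons, for $K$ arms and horizon $T$. We ask where the factor $K$ comes from. Against RUCB it is unavoidable, and we find the exact cost. Against a better learner it disappears. Every learner with asymptotically optimal regret can be steered to any target with about $\kappa\log_2T$ flips, where $\kappa\in(1/2,1)$ is a single entry of the preference matrix. This constant is exact for the optimal algorithm RMED2FH. If the learner does not use the horizon, the attacker need not know the preference matrix. We then determine what protection costs. A learner whose regret exceeds the optimum by at most $x\log_2T$ can force at most $(\kappa+x)\log_2T$ flips. We give such a learner that forces $(\kappa+x\bar\delta)\log_2T$ flips, where $\bar\delta$ is the target's average margin of defeat, and show that this rate of exchange is optimal in the worst case.**

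***Index Terms*—dueling bandit, post-action attack, attack cost, asymptotic optimality.**

## I. Introduction

In the dueling bandit problem [2], a learner repeatedly selects two of $K$ arms and is told which one won. It seeks the Condorcet winner, the arm that beats every other arm with probability above one half. RUCB [3] finds this arm with logarithmic regret. Komiyama et al. [4] determined the smallest possible coefficient of the logarithm and attained it with an algorithm called RMED2FH.

The effect of corrupted feedback depends on when the attacker moves. A pre-action attacker commits before the learner chooses. Against such an attacker, the regret need only grow linearly with the corruption [5], [6], and in Gaussian bandits this is compatible with the optimal regret constant [7]. A post-action attacker moves after the learner. In ordinary bandits it can install a target arm at logarithmic cost [8]–[10], or at lower cost if rewards are unbounded [11]. The cost bounds in [8], [9], [11] contain a term for every arm that must be made to look worse than the target.

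Lyu et al. [1] introduced the post-action model for dueling bandits. Their attack on RUCB makes the target appear to beat each rival, and costs $\mathcal O(K\ln T)$ flips. A target that loses to all $K-1$ rivals needs $K-1$ preferences reversed, so the factor $K$ appears to be necessary. In this paper we ask whether the attacker must really pay for every preference that it reverses, and how the answer depends on the quality of the learner.

Against an optimal learner, the attacker pays to leading order for only one. Such a learner rules out each arm using whichever opponent does so most cheaply, and that opponent need not be the apparent winner. The attacker lets the target beat its rivals by a tiny margin, so that these false wins are too expensive to check. It also forges one decisive defeat of the true winner. The true winner goes on beating the other arms, and the learner rules them out using honest outcomes. The cost is below $\log_2T$ for large $T$, whatever $K$ and the gaps may be.

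The same reasoning suggests a defense, which is to check some of the wins that an optimal learner would skip. We give a learner that spends a chosen amount of extra regret on these audits. An increase of one percent in regret is enough to make the cost of promoting a clearly inferior arm grow linearly in $K$ again. We also prove a matching limit on what extra regret can buy.

Several ingredients are known. Presenting the learner with a different stochastic instance is the oracle attack of Jun et al. [8], and is also the method of [1]. The optimal choice of comparisons is due to [4]. Our change-of-measure arguments follow [13], [14], and a bound on the information carried by corruption also appears in [7]. Our learner combines the empirical divergence of [4] with forced exploration in the manner of [15]. The closest work in spirit is by Fan and Glynn [12], who show that optimal bandit algorithms have heavy regret tails and are sensitive to misspecification. To our knowledge, the attack cost independent of $K$, the exact constants and the trade-off with regret are new.

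Section II gives the model. Section III presents the attack and Section IV the defense. Section V evaluates the results on the instance used in [1], and Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Dueling Bandit Problem

Arm $i$ beats arm $j$ with probability $p_{ij}=1-p_{ji}$. Let $\mathcal P$ be the set of matrices $\mathbf P=[p_{ij}]$ that have a Condorcet winner and whose off-diagonal entries lie in $(0,1)\setminus\{1/2\}$. Unless stated otherwise, the true winner is arm 1.

In round $t$ the learner draws a pair $(a_c(t),a_d(t))\in[K]^2$. Its distribution is determined by the *transcript* of earlier pairs and reported outcomes, and possibly by $T$. The learner is *anytime* if it does not use $T$. Let $N_{ij}(T)$ count the duels between $i$ and $j$ in either order.

The regret is $R(T)=\sum_{t\le T}r_{a_c(t)a_d(t)}$. By default we use the convergence regret of [1], with $r_{ij}=\mathbb 1\{i\ne1\}+\mathbb 1\{j\ne1\}$. Some results also cover the weighted regret of [4], with $r_{ij}=(p_{1i}+p_{1j}-1)/2$.

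We write $\log$ for $\log_2$. Let $\mathrm{kl}$ be the Bernoulli divergence in bits, and let $d(p)=\mathrm{kl}(p,1/2)$. We use the standard bounds

$$2(p-\tfrac12)^2\le d(p)\le(2p-1)^2\le|2p-1|.\tag{1}$$

Call $j$ a *witness* against $i$, written $j\succ i$, if $p_{ji}>1/2$. Define

$$c_i(\mathbf P)=\min_{j\succ i}\frac{r_{ij}}{d(p_{ji})},\qquad c(\mathbf P)=\sum_{i\ne1}c_i(\mathbf P).\tag{2}$$

A minimizer is a *cheapest witness*. For another matrix, these quantities are defined relative to that matrix's own winner.

A learner is *consistent* if $\mathbb E R(T)\le T^{o(1)}$ on every matrix in $\mathcal P$ when there is no attack. Every consistent learner has $\liminf\mathbb E R(T)/\log T\ge c(\mathbf P)$ [4]. We say that a learner has *excess* $x\ge0$ if, with no attack,

$$\limsup_{T\to\infty}\frac{\mathbb E R(T)}{\log T}\le c(\mathbf P)+x\qquad\text{for all }\mathbf P\in\mathcal P.$$

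It is *optimal* if it has excess 0. RMED2FH is optimal for the weighted regret [4, Theorem 4]. (That paper presents its analysis for unique cheapest witnesses and notes that it extends to ties.)

### B. Post-action Attack

We use the model of [1]. The attacker has a target $k\ne1$. It sees the chosen pair and the true outcome, and may flip the outcome before the learner receives it. The attack cost $L(T)$ is the number of flips. The attack regret is

$$R_{\rm attack}(T)=\sum_{t\le T}\big(\mathbb 1\{a_c(t)\ne k\}+\mathbb 1\{a_d(t)\ne k\}\big).$$

An attack *succeeds* if $\mathbb E R_{\rm attack}(T)=o(T)$. For a given learner, the *price* of the target is

$$\Pi(\mathbf P,k)=\inf_{\text{successful attacks}}\ \liminf_{T\to\infty}\frac{\mathbb E L(T)}{\log T}.$$

The infimum allows attacks that know $\mathbf P$, $T$ and the learner. All limits are taken with $K$ and $\mathbf P$ fixed, so lower-order terms may depend on both.

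## III. Post-Action Attack on Optimal Learners

### A. RUCB as a Baseline

Let $w_{ij}$ count the reported wins of $i$ over $j$. RUCB computes

$$u_{ij}=\frac{w_{ij}}{N_{ij}}+\sqrt{\frac{\alpha\ln t}{N_{ij}}},$$

with $u_{ii}=1/2$ and $u_{ij}\ge1$ for an unplayed pair. It chooses $a_c$ among the *candidates*, the arms $i$ with $u_{ij}\ge1/2$ for all $j$, or at random if there are none. It then chooses $a_d$ to maximize $u_{a_da_c}$.

**Theorem III.1.** *For RUCB with $\alpha>1/2$,*

$$\Pi(\mathbf P,k)=4\alpha\ln2\sum_{i\succ k}p_{ik}.$$

*Proof.* See Appendix B. □

Each arm that beats the target therefore costs more than $2\alpha\ln T$ flips, and the order $K\ln T$ in [1] cannot be improved for RUCB. The reason is that RUCB settles on $k$ only after $k$ itself has convincingly beaten every rival.

### B. Proposed Attack Strategy

Call an arm $j\ne1$ *admissible* if $j=k$, or if $j$ loses to some arm other than arm 1. Apart from arm 1, this excludes at most one arm, namely a runner-up that beats all the rest. Define

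$$\kappa=\min\{p_{1j}: j\text{ is admissible}\},\qquad\text{so that}\quad\tfrac12<\kappa\le p_{1k}<1.\tag{3}$$

Choose $j$ attaining this minimum and a small $\varepsilon>0$. Form $\mathbf Q$ from $\mathbf P$ in two steps.

1. For each arm $i$ that beats $k$, set $q_{ki}=1/2+\varepsilon$.
2. Set $q_{j1}=1-\varepsilon$. If $j=k$, this overrides step 1 for the pair $\{k,1\}$.

The transposed entries are set accordingly. Then $\mathbf Q\in\mathcal P$, and its Condorcet winner is $k$. We call the pairs that keep the value from step 1 *faint*.

The attacker now *disguises* $\mathbf P$ as $\mathbf Q$. Whenever $a$ beats $b$ and $q_{ab}<p_{ab}$, it flips the outcome with probability $1-q_{ab}/p_{ab}$. The transcript then has the law of an unattacked run on $\mathbf Q$. Hence the attack regret is the convergence regret on $\mathbf Q$, and

$$\mathbb E L(T)=\sum_{a<b}|p_{ab}-q_{ab}|\,\mathbb E_{\mathbf Q}N_{ab}(T).\tag{4}$$

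This attack uses neither the horizon nor any knowledge of the learner.

### C. Attack Cost and Regret Analysis

Let $\delta_i=\max\{p_{ik}-1/2,\,0\}$ be the margin by which the target loses to $i$. Let $\delta_{\max}$ and $\bar\delta$ be the maximum and the average over $i\ne k$. Put $m=2$ if the minimum in (3) is attained at some $j\ne k$, and $m=1$ otherwise.

**Theorem III.2.** *Fix $\mathbf P\in\mathcal P$ and $k\ne1$.*

*(a) For every $\eta>0$ there is an $\varepsilon>0$ with the following property. Against every learner that is optimal for the convergence regret or the weighted regret, the proposed attack satisfies*

$$\mathbb E R_{\rm attack}(T)=\mathcal O(\log T),\qquad\limsup_{T\to\infty}\frac{\mathbb E L(T)}{\log T}\le\kappa+\eta.$$

*In particular, $\Pi(\mathbf P,k)\le\kappa<1$.*

*(b) For every learner with excess $x$ in the convergence regret,*

$$\Pi(\mathbf P,k)\le\kappa+x\max\{\delta_{\max},\kappa/m\}\le\kappa+x.$$

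*Proof.* See Appendix C. □

In $\mathbf Q$, a faint pair never supplies a cheapest witness, so an optimal learner plays it only $o(\log T)$ times. The only altered pair that it plays often is $\{j,1\}$. Each duel of this pair appears to carry almost one bit of evidence, so about $\log T$ are played, and a fraction $p_{1j}$ of them must be flipped. When $j\ne k$, almost all flips occur in duels that do not involve the target. An attacker restricted to the target's duels, like that of [1], can take $j=k$ and pay about $p_{1k}\log T$.

The attack in [1] does not need to know $\mathbf P$. Against anytime learners, ours can also do without this knowledge.

**Theorem III.3.** *For each $\eta\in(0,1)$ there is a two-phase attack, depending only on $K$, $k$ and $\eta$, with the following property. Let $\mathbf P\in\mathcal P$, and let the learner be anytime and optimal for either regret. The first phase ends almost surely at a finite time that does not depend on $T$. With probability at least $1-\eta$, its history $\mathcal H$ satisfies*

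$$\mathbb E[R_{\rm attack}(T)\mid\mathcal H]=\mathcal O(\log T),\qquad\limsup_{T\to\infty}\frac{\mathbb E[L(T)\mid\mathcal H]}{\log T}\le\kappa+\eta.$$

*Proof.* See Appendix D. □

The attacker sees only the duels that the learner chooses, and the learner might notice the change of phase. Optimality removes both obstacles. It forces the learner to keep sampling every pair during the first phase, and it continues to hold after any finite transcript.

We next give two lower bounds, valid for arbitrary adaptive attacks.

**Theorem III.4.** *(a) For RMED2FH, $\Pi(\mathbf P,k)=\kappa$.*

*(b) Let $p^*$ be the largest entry of $\mathbf P$. For every consistent learner,*

$$\Pi(\mathbf P,k)\ge\frac{p^*}{\log\frac1{1-p^*}}.$$

*Proof.* See Appendix E. □

As $p^*\to1/2$, both this bound and $\kappa$ tend to $1/2$. When all duels are close, every target thus costs about half a flip per doubling of the horizon, against every optimal learner. For example, if all entries lie in $[0.45,0.55]$, the price lies in $[0.47,0.55]$ for every $K$.

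## IV. Defense

Theorem III.2(b) shows that a price above $\kappa$ must be paid for with excess regret. Algorithm 1, which we call Audited RMED, spends this excess on direct duels between the apparent winner and its rivals.

The algorithm keeps two tables of wins. The table $\mathbf W=[w_{ij}]$ is used for learning, and $\mathbf V=[v_{ij}]$ records the audits. Let $\hat p_{ij}=w_{ij}/(w_{ij}+w_{ji})$, with $0/0=1/2$. As in [4], the evidence against arm $i$ is

$$I_i=\sum_{j:\,\hat p_{ji}>1/2}(w_{ij}+w_{ji})\,d(\hat p_{ji}).\tag{5}$$

**Algorithm 1** *Audited RMED*

**Input:** audit weights $x_1,\dots,x_K\ge0$. Set $\mathbf W=\mathbf V=\mathbf 0$ and $s=0$. In each round $t$:

1. If $\hat{\mathbf P}=[\hat p_{ij}]$ has a Condorcet winner $h$, form the sets
$$E=\{i\ne h: I_i<\log t\},\qquad F=\{i\ne h: v_{hi}<\max(v_{ih},\tfrac{x_i}2\log t)\}.$$
2. If $h$ exists and $E=F=\emptyset$, play $(h,h)$ and end the round.
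3. Otherwise increase $s$ by one and apply the first applicable rule.
   - *Forced duel.* If $h$ does not exist or $s$ is a perfect square, play the next pair of distinct arms in a fixed cyclic order. Record the result in $\mathbf W$.
   - *Witness duel.* If $E\ne\emptyset$, play some $i\in E$ against a cheapest witness under $\hat{\mathbf P}$. Record the result in $\mathbf W$.
   - *Audit.* Play $(h,i)$ for some $i\in F$. Record the result in $\mathbf V$.

**Theorem IV.1.** *With no attack, Audited RMED satisfies, for every $\mathbf P\in\mathcal P$,*

$$\limsup_{T\to\infty}\frac{\mathbb E R(T)}{\log T}\le c(\mathbf P)+\sum_{i\ne1}x_i.$$

*Proof.* See Appendix F. □

**Theorem IV.2.** *Let $b=\kappa+\sum_{i\ne k}x_i\delta_i$. For Audited RMED, $\Pi(\mathbf P,k)\ge b$. Moreover, if an attack makes at most $a\log T$ flips with $a<b$, the expected number of duels that involve $k$ is $o(T)$.*

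*Proof.* See Appendix G. □

Before the learner will play $(k,k)$, the attacker must falsify both tables. The table $\mathbf W$ costs $\kappa\log t$ flips, and the audit against arm $i$ costs another $x_i\delta_i\log t$. The forced duels prevent a cheaper attack from trapping the learner in endless audits.

The uniform weights $x_i=x/(K-1)$ give excess $x$ and price at least $\kappa+x\bar\delta$, for all instances and targets at once. Since $c(\mathbf P)\ge K-1$, the choice $x_i=0.01$ raises the regret constant by at most one percent. It raises the price by at least $0.01\sum_i\delta_i$.

Placing all the weight on the arm with the largest $\delta_i$, and comparing with Theorem III.2(b), gives the following.

**Corollary IV.3.** *Let $\Pi_x^*(\mathbf P,k)$ be the supremum of the price over all learners with excess $x$. Then*

$$\kappa+x\delta_{\max}\le\Pi^*_x(\mathbf P,k)\le\kappa+x\max\{\delta_{\max},\kappa/m\}.$$

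*The two sides agree at $x=0$ for every instance, and for all $x$ when $\delta_{\max}\ge\kappa/m$.*

This choice of weights requires knowing which rival beats the target most clearly. The last theorem shows that, without such knowledge, the uniform weights give the best guarantee.

**Theorem IV.4.** *Let $K\ge4$ and $\eta>0$, and fix an arm $k$. Let $y_0,\dots,y_{K-2}\in[0,1/2)$ have sum at least $1/4$ and average $\bar y$. For every learner with excess $x$, there is a matrix $\mathbf P\in\mathcal P$ whose margins $(\delta_i)_{i\ne k}$ are a rearrangement of these numbers and for which*

$$\Pi(\mathbf P,k)\le\tfrac12+x\bar y+\eta.$$

*Here the winner of $\mathbf P$ may be any arm other than $k$.*

*Proof.* See Appendix H. □

With uniform weights, Audited RMED has price above $1/2+x\bar y$ on every such matrix. Thus, for targets whose margins of defeat total at least $1/4$, the best price that can be guaranteed with excess $x$ is exactly $1/2+x\bar\delta$.

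## V. Numerical Example

We evaluate the formulas on the default instance of [1]. The values are asymptotic constants, not simulation results. Here $K=10$, $p_{ij}=0.5+0.05(j-i)$, and the target is arm 10.

Arm 2 is not admissible, so $j=3$, $\kappa=0.6$ and $m=2$. The margins are $\bar\delta=0.25$ and $\delta_{\max}=0.45$. The optimal regret constant is $c(\mathbf P)\approx211$.

| Learner | Price, in flips per $\log_2T$ |
|---|---|
| RUCB with $\alpha=0.6$ | $16.2\ln 2\approx11.23$ |
| Any optimal learner | between $0.21$ and $0.6$ |
| RMED2FH | $0.6$ |
| Audited RMED with uniform weights and excess $x$ | at least $0.6+0.25x$ |
| Best learner for this instance with excess $x$ | $0.6+0.45x$ |

To make an optimal learner settle on the worst of the ten arms, the attacker spends almost all of its flips on making the third-best arm beat the best.

## VI. Conclusion

The factor $K$ in the cost of a post-action attack comes from comparisons that a learner makes beyond those needed for optimal regret. Against an optimal learner, fewer than $\log_2T$ flips install any target. Audits restore the dependence on $K$, at a rate of exchange that is optimal in the worst case.

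The results are asymptotic in $T$ and exclude tied pairs. We have not closed the gap in Corollary IV.3 when $x>0$ and $\delta_{\max}<\kappa/m$. We also do not know whether Theorem III.3 extends to learners that use the horizon.

## References

[1] M. Lyu, C. Yang, G. Liu, and L. Lai. Dueling bandit: Adversarial attack and robust defense. Manuscript; presented in part at the *Asilomar Conference on Signals, Systems, and Computers*, 2025.

[2] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78(5):1538–1556, 2012.

[3] M. Zoghi, S. Whiteson, R. Munos, and M. de Rijke. Relative upper confidence bound for the K-armed dueling bandit problem. In *ICML*, 2014.

[4] J. Komiyama, J. Honda, H. Kashima, and H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. In *COLT*, 2015.

[5] A. Agarwal, S. Agarwal, and P. Patil. Stochastic dueling bandits with adversarial corruption. In *ALT*, 2021.

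[6] A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. In *ICML*, 2022.

[7] T. Jin and H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118.

[8] K.-S. Jun, L. Li, Y. Ma, and X. Zhu. Adversarial attacks on stochastic bandits. In *NeurIPS*, 2018.

[9] F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. In *ICML*, 2019.

[10] A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. In *AAAI*, 2022.

[11] S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. In *AISTATS*, 2024.

[12] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. *Operations Research*, 73(6):3173–3198, 2025.

[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

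[14] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

[15] R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *NeurIPS*, 2017.

## Appendix

Throughout, $M=\binom K2$, and $g\in(0,1/4]$ is any number with $g\le|p_{ij}-1/2|$ for all $i\ne j$.

### A. Two Lemmas

**Counting flips.** For each pair of distinct arms and each table of wins, draw an independent infinite tape of true outcomes in advance. The $n$th duel of that pair recorded in that table uses the $n$th entry.

Fix $\xi\in(0,g)$. For a tape with mean $p$ and partial sums $Y_n$, consider $\sup_{n\ge0}(|Y_n-pn|-\xi n)$. Let $D$ be one plus the largest of these suprema. Hoeffding's inequality gives

$$\Pr(D>1+u)\le2K^2e^{-4\xi u}\sum_{n\ge1}e^{-2\xi^2n}.$$

So $D$ has finite moments of all orders. It depends on neither the attack nor $T$.

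Suppose $p_{ij}>1/2$ and a table shows the counts $w_{ij},w_{ji}$. The number of flips on that tape is at least the number of true wins of $i$ minus $w_{ij}$. It is therefore at least

$$(p_{ij}-\xi)(w_{ij}+w_{ji})-w_{ij}-D\ \ge\ (p_{ij}-\xi)(w_{ji}-w_{ij})-D,\tag{6}$$

where the inequality uses $p_{ij}-\xi\ge1/2$.

**Lemma A.1.** *If at some time the quantities (5) satisfy $I_i\ge\lambda\ge0$ for all $i\ne k$, then at least $(\kappa-\xi)\lambda-MD$ of the outcomes in $\mathbf W$ have been flipped.*

*Proof.* Let $S_i=\{j:\hat p_{ji}>1/2\}$. By (1),

$$\sum_{j\in S_i}(w_{ji}-w_{ij})\ge I_i\ge\lambda\qquad(i\ne k).$$

If every arm in $S_1$ is admissible, sum (6) over the pairs $\{1,j\}$ with $j\in S_1$, using $p_{1j}\ge\kappa$.

Otherwise some $j\in S_1$ differs from $k$ and truly beats every arm except arm 1. Since $j\in S_1$, we have $1\notin S_j$. So $j$ truly beats every arm in $S_j$. Apply (6) to the pairs joining 1 to $S_1$ and to the pairs joining $j$ to $S_j$. These two families are disjoint, and each contributes at least $\lambda/2$ before the terms in $D$ are subtracted. The total is at least $\lambda-MD$, which suffices because $\kappa<1$. □

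We also use the following consequence of Markov's inequality.

$$\text{Under a successful attack, }\Pr\big((k,k)\text{ is played in some round of }(T/2,T]\big)\to1.\tag{7}$$

**Change of measure.** Let $G_T$ be the event that $k$ fills at least $3T/2$ of the $2T$ slots. For a consistent learner with no attack, $G_T$ has probability $1-o(1)$ on a matrix in $\mathcal P$ with winner $k$. On a matrix in $\mathcal P$ with another winner, it has probability at most $T^{-1+o(1)}$.

For laws $\mu,\nu$ of the transcript and any event $G$, data processing gives $\mathrm{KL}(\mu\|\nu)\ge\mu(G)\log(1/\nu(G))-1$. Hence, for a constant $\pi>0$,

$$\mu(G)\ge\pi-o(1)\ \text{ and }\ \nu(G)\le T^{-1+o(1)}\quad\Longrightarrow\quad\mathrm{KL}(\mu\|\nu)\ge(\pi-o(1))\log T.\tag{8}$$

The next lemma holds for either regret. Witnesses and the quantities $r_{ij}$ and $c_i$ refer to $\mathbf Q$. Part (a) is from [4], and we include its short proof.

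**Lemma A.2.** *Let $\mathbf Q\in\mathcal P$ have winner $k$.*

*(a) A consistent learner satisfies $\liminf\sum_{j\succ i}d(q_{ji})\,\mathbb E_{\mathbf Q}N_{ij}(T)/\log T\ge1$ for every $i\ne k$. Consequently, $\liminf\mathbb E_{\mathbf Q}R(T)/\log T\ge c(\mathbf Q)$.*

*(b) For a learner with excess $x$, the vector $(\mathbb E_{\mathbf Q}N_{ij}(T)/\log T)_{i\ne j}$ is bounded. Let $(n_{ij})$ be any limit point, and put*

$$J_i=\sum_{j\succ i}d(q_{ji})n_{ij},\qquad\bar r_{ij}=r_{ij}-c_id(q_{ji}).$$

*Then*

$$\sum_{i\ne k}c_i(J_i-1)+\sum_{i\ne k}\sum_{j\succ i}\bar r_{ij}n_{ij}\le x,\tag{9}$$

*and every term on the left is nonnegative. If $j$ is a cheapest witness against $i$, then*

$$n_{ij}\le\frac1{d(q_{ji})}+\frac{c_i(J_i-1)}{r_{ij}}.\tag{10}$$

*Proof.* (a) For a small $\zeta>0$, change $q_{ij}$ to $1/2+\zeta$ for every $j\succ i$. The new matrix is in $\mathcal P$ and has winner $i$. By the chain rule, the divergence between the two laws of the transcript is

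$$\sum_{j\succ i}\mathrm{kl}(q_{ij},\tfrac12+\zeta)\,\mathbb E_{\mathbf Q}N_{ij}(T).$$

Apply (8) to $G_T$ with $\pi=1$, and let $\zeta\to0$. The regret bound follows because $r_{ij}\ge c_id(q_{ji})$ and each pair has exactly one loser.

(b) The vector is bounded because $r_{ij}>0$ for $i\ne j$. The left side of (9) equals $\sum_{i<j}r_{ij}n_{ij}-c(\mathbf Q)$, which is at most $x$. Its terms are nonnegative by (a) and (2). Finally, $n_{ij}\le J_i/d(q_{ji})$, and a cheapest witness has $1/d(q_{ji})=c_i/r_{ij}$. □

### B. Proof of Theorem III.1

*Lower bound.* Suppose RUCB plays $(k,k)$ in round $t\ge2$. Then $u_{ik}\le1/2$ for every $i\ne k$, that is,

$$w_{ki}-w_{ik}\ge2\sqrt{\alpha N_{ik}\ln t}>0.$$

Since $N_{ik}\ge w_{ki}-w_{ik}$, it follows that $w_{ki}-w_{ik}\ge4\alpha\ln t$. By (6),

$$L(t)\ge4\alpha\ln t\sum_{i\succ k}(p_{ik}-\xi)-KD.$$

Use (7), take expectations, and let $\xi\to0$.

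*Upper bound.* Let $S=\{i:p_{ik}>1/2\}$. Flip every loss of $k$ to an arm in $S$, and nothing else. RUCB then faces a fixed matrix with winner $k$.

By [3, Proposition 2], for each $\zeta>0$ the following holds with probability at least $1-\zeta$: every pair other than $(k,k)$ is played at most $\max\{C_\zeta,C\ln T\}$ times, where the constants do not depend on $T$. Since $\zeta$ is arbitrary, the attack succeeds.

Fix $i\in S$. In a round with at least one candidate, the pair $\{i,k\}$ is played only if $u_{ik}\ge1/2$. Since $w_{ik}=0$, this happens at most $4\alpha\ln T+1$ times.

A round with no candidate requires $u_{kj}<1/2$ for some arm $j$ that $k$ truly beats. By Hoeffding's inequality, the expected number of such rounds is at most

$$K\sum_{t\ge1}\sum_{n\ge1}e^{-2n\left(g+\sqrt{\alpha\ln t/n}\right)^2}\le K\sum_{t\ge1}t^{-2\alpha}\sum_{n\ge1}e^{-2ng^2}<\infty.$$

Thus $\mathbb E N_{ik}(T)\le4\alpha\ln T+\mathcal O(1)$. Each of these duels is flipped with probability $p_{ik}$. □

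### C. Proof of Theorem III.2

Let $j$ be any admissible arm, and let $0<\varepsilon<g^2/8$. In $\mathbf Q$, every arm other than $k$ has a witness whose margin is at least $g$:

- Arm 1 loses to $j$ with margin $1/2-\varepsilon$.
- Each arm outside $\{1,j,k\}$ still loses to arm 1.
- If $j\ne k$, then $j$ truly loses to some arm $l\ne1$. This entry is unchanged, even if $l=k$.

By (1) and $r_{ab}\le2$, we get $c_i(\mathbf Q)\le1/g^2$ for all $i\ne k$. For a faint pair $\{i,k\}$, it follows that

$$\bar r_{ik}\ge r_{ik}-4\varepsilon^2/g^2>r_{ik}-\varepsilon/2.\tag{11}$$

Here $r_{ik}=1$ for the convergence regret and $r_{ik}=\varepsilon/2$ for the weighted regret. In both cases $\bar r_{ik}>0$, so a faint pair never supplies a cheapest witness. In particular, $j$ is the cheapest witness against arm 1.

On $\mathbf Q$, every pair other than $(k,k)$ has positive regret. So the attack regret is $\mathcal O(\log T)$ in expectation.

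Take any subsequence along which the counts in Lemma A.2(b) converge. By (4) and (10), the limit of $\mathbb E L(T)/\log T$ along it is at most

$$\frac{p_{1j}}{d(1-\varepsilon)}+\frac{p_{1j}}{r_{1j}}\,c_1(J_1-1)+\sum_{\{i,k\}\text{ faint}}(\delta_i+\varepsilon)n_{ik}.\tag{12}$$

(a) If $x=0$, then (9) and (11) force $J_1=1$ and $n_{ik}=0$ on every faint pair. Only the first term of (12) remains. Choose $j$ attaining (3), and use $d(1-\varepsilon)\to1$ as $\varepsilon\to0$.

(b) Choose $j$ attaining (3), with $j\ne k$ if possible. Then $r_{1j}=m$ in $\mathbf Q$. By (9) and (11), the last two terms of (12) total at most

$$x\max\Big\{\frac\kappa m,\ \frac{\delta_{\max}+\varepsilon}{1-\varepsilon/2}\Big\}.$$

Let $\varepsilon\to0$. □

### D. Proof of Theorem III.3

*Step 1: optimality holds after every finite transcript.* Call a transcript possible if it has positive probability under some matrix in $\mathcal P$. It then has positive probability under all of them. After a possible transcript $\tau$, the learner's future behavior defines another anytime learner, its *continuation*.

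Fix $\mathbf Q\in\mathcal P$. Since

$$\mathbb E_{\mathbf Q}[R(T)\mid\tau]\le\frac{\mathbb E_{\mathbf Q}R(T)}{\Pr_{\mathbf Q}(\tau)},$$

each continuation is consistent. Lemma A.2(a) gives $\liminf\mathbb E_{\mathbf Q}[R(T)\mid\tau]/\log T\ge c(\mathbf Q)$.

There are finitely many possible transcripts of a given length. The average of these ratios over them, with fixed positive weights, tends to $c(\mathbf Q)$. Hence each ratio tends to $c(\mathbf Q)$, and every continuation is optimal.

*Step 2: the learner samples every pair.* Let $\mathbf Q^0$ be $\mathbf P$ with $q^0_{ki}=0.6$ for all $i\ne k$. We claim that on $\mathbf Q^0$ every pair $e=\{i,l\}$ of distinct arms is played infinitely often, almost surely. Name the arms so that $i\ne k$.

Suppose not. Then some continuation never plays $e$, with probability $\pi>0$. We work with this continuation.

Form $\mathbf Q'$ by moving $q^0_{li}$ so close to 1 that $l$ is the only cheapest witness against $i$. This is possible for both regrets, for the following reasons.

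- If $l=k$, the pair $e$ has the smallest regret among the pairs containing $i$, and we can give it the largest divergence.
- If $l\ne k$, all pairs avoiding $k$ have the same regret, which is twice that of $\{i,k\}$. We can give $e$ the largest divergence among them, while $d(0.6)\le0.04$.

Let $G'_T$ be the event that $G_T$ occurs and $e$ is not played in the first $T$ rounds. The probability of a transcript that avoids $e$ does not depend on the entry for $e$. So $\Pr_{\mathbf Q'}(G'_T)\ge\pi-o(1)$.

Form $\mathbf Q''$ from $\mathbf Q'$ by letting $i$ beat each of its witnesses other than $l$ with probability $0.6$. Making the same change for $l$ would give a matrix in $\mathcal P$ with winner $i$, and would not alter the probability of $G'_T$. So $\Pr_{\mathbf Q''}(G'_T)\le T^{-1+o(1)}$.

By (8), the divergence between the laws under $\mathbf Q'$ and $\mathbf Q''$ is at least $(\pi-o(1))\log T$. However, the two matrices differ only on pairs with $\bar r>0$ under $\mathbf Q'$. By (9) with $x=0$, these pairs are played $o(\log T)$ times in expectation. The divergence is then $o(\log T)$, which is a contradiction.

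*Step 3: the attack.* In the first phase, the attacker replaces each outcome between $k$ and another arm by an independent draw in which $k$ wins with probability $0.6$. The learner therefore faces $\mathbf Q^0$.

For a pair with $n$ true outcomes, the attacker keeps the closed interval of radius $\sqrt{\ln(2K^2n^2/\eta)/(2n)}$ around their mean. By Hoeffding's inequality and a union bound, all intervals contain the true entries at all times with probability at least $1-\eta$. The phase ends when every interval has radius at most $\eta/4$ and excludes $1/2$. By Step 2 and the strong law of large numbers, this happens almost surely.

Suppose the intervals are correct. The attacker then knows the winner of every pair, a valid value of $g$, and an admissible arm $j$ with $p_{1j}\le\kappa+\eta/2$. It picks $\varepsilon<g^2/8$ with $1/d(1-\varepsilon)\le1+\eta/2$.

In the second phase it presents the matrix $\mathbf Q$ of Section III-B for this $j$, by replacing outcomes on the altered pairs with independent draws. A duel $\{1,j\}$ is flipped with probability $p_{1j}(1-\varepsilon)+(1-p_{1j})\varepsilon\le p_{1j}$.

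By Step 1, the continuation is optimal. Appendix C shows that its expected attack regret is $\mathcal O(\log T)$. It also shows that, in expectation, the faint pairs are played $o(\log T)$ times and $\{1,j\}$ is played at most $(1/d(1-\varepsilon)+o(1))\log T$ times. The limit superior of the normalized cost is therefore at most $p_{1j}(1+\eta/2)\le\kappa+\eta$. □

### E. Proof of Theorem III.4

(a) The upper bound is Theorem III.2(a). For the lower bound, we recall the structure of RMED2FH [4, Algorithm 1]. After an initial phase of $o(T)$ rounds, it runs in loops. Each arm in a loop's list is played once as the first arm. An arm $i$ is left out of the next list only if $I_i>\log t$ at the end of the current loop.

If no loop starting after $T/2$ has the list $\{k\}$, the attack regret is at least $T/4-\mathcal O(K)$. So under a successful attack, such a loop occurs with probability $1-o(1)$. Lemma A.1 then applies with $\lambda=\log T-\mathcal O(1)$. Take expectations and let $\xi\to0$.

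(b) Let $\mu$ be the law of the transcript under a successful attack, and let $\nu$ be its law on $\mathbf P$ with no attack. Applying (8) to $G_T$ gives $\mathrm{KL}(\mu\|\nu)\ge(1-o(1))\log T$.

Under the attack, condition on the earlier transcript and the pair chosen in round $t$. Let $p_t$ and $q_t$ be the conditional probabilities that the first arm truly wins and is reported to win. The conditional probability of a flip is at least $|q_t-p_t|$.

The function $\psi(p)=p^{-1}\log\frac1{1-p}$ is increasing. Bounding the convex function $\mathrm{kl}(\cdot,p)$ by its chords on $[0,p]$ and $[p,1]$ gives

$$\mathrm{kl}(q,p)\le|q-p|\max\{\psi(p),\psi(1-p)\}.$$

By the chain rule,

$$\mathrm{KL}(\mu\|\nu)=\mathbb E\sum_{t\le T}\mathrm{kl}(q_t,p_t)\le\psi(p^*)\,\mathbb E L(T).$$

Combining the two bounds proves the claim. □

### F. Proof of Theorem IV.1

*Duels between distinct arms.* For later use, we allow an arbitrary attack here and write $L=L(T)$. Fix $\eta\in(0,1)$. Choose $\xi$ so small that every preference matrix $\hat{\mathbf P}$ within $2\xi$ of $\mathbf P$ has three properties:

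- It has the same witnesses as $\mathbf P$.
- Its cheapest witnesses are also cheapest for $\mathbf P$.
- It satisfies $d(\hat p_{ij})\ge(1-\eta)d(p_{ij})$ for all $i\ne j$.

Put $n_0=\lceil(D+L)/\xi\rceil$. In either table, a reported frequency based on at least $n_0$ duels is within $2\xi$ of the truth. After the first $s_0=(Mn_0)^2$ duels between distinct arms, the forced duels have given every pair at least $n_0$ entries in $\mathbf W$. Call the subsequent rounds *late*. In all of them, $h=1$.

A late witness duel for arm $i$ uses a true cheapest witness $j$, and so has regret $c_id(p_{ji})$. Just before the last such duel we have $I_i<\log T$, and each earlier one contributes at least $(1-\eta)d(p_{ji})$ to $I_i$. Their total regret is therefore at most $c_i\log T/(1-\eta)+2$.

If $\{1,i\}$ has $n\ge\max\{n_0,x_i\log T\}$ entries in $\mathbf V$, then $v_{1i}>n/2$ and $i\notin F$. So there are at most $n_0+x_i\log T+1$ late audits of $i$, each with regret one.

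The total regret $U$ of the late witness duels and audits thus satisfies

$$U\le\Big(\frac{c(\mathbf P)}{1-\eta}+\sum_{i\ne1}x_i\Big)\log T+K(n_0+3).$$

Each of these duels has regret at least one, so there are at most $U$ of them. Let $s_T$ be the final value of $s$. Late forced duels occur only at perfect squares, so $s_T\le s_0+U+\sqrt{s_T}$. Hence

$$s_T\le2(s_0+U)+1=\mathcal O\big((D+L)^2+\log T\big).\tag{13}$$

The regret of all duels between distinct arms is at most $2s_0+U+2\sqrt{s_T}$. When $L=0$, its expectation is at most

$$\Big(\frac{c(\mathbf P)}{1-\eta}+\sum_{i\ne1}x_i\Big)\log T+\mathcal O(\sqrt{\log T}).$$

*Self-duels of a wrong arm.* Now assume there is no attack. Let $f_{j,n}$ be the winning frequency of arm 1 in the first $n$ entries of the tape for $\{1,j\}$ in $\mathbf W$. Put

$$X_j=\sup_{n\ge1}\ n\,d(f_{j,n})\,\mathbb 1\{f_{j,n}<1/2\}.$$

A self-duel of an arm $h\ne1$ in round $t$ requires $\log t\le I_1\le\sum_jX_j$. So there are at most $\prod_j2^{X_j}$ such rounds.

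We have $\Pr(f_{j,n}=f)\le2^{-n\,\mathrm{kl}(f,p_{1j})}$. For $f\le1/2<p$, the difference $\mathrm{kl}(f,p)-d(f)$ decreases in $f$, and so is at least $\mathrm{kl}(1/2,p)$. Therefore

$$\mathbb E\,2^{X_j}\le1+\sum_{n\ge1}n\,2^{-n\,\mathrm{kl}(1/2,\,p_{1j})}<\infty.$$

The $X_j$ are independent, so these rounds have bounded expected regret. Adding the two parts and letting $\eta\to0$ completes the proof. □

### G. Proof of Theorem IV.2

Suppose $(k,k)$ is played in round $t$. Then $h=k$ and $E=F=\emptyset$. By Lemma A.1, the table $\mathbf W$ contains at least $(\kappa-\xi)\log t-MD$ flips.

For each $i\succ k$, we have $v_{ki}\ge v_{ik}$ and $v_{ki}\ge\frac{x_i}2\log t$. By the left side of (6), the number of flips among the audits of $\{i,k\}$ is at least

$$(p_{ik}-\xi)v_{ki}-(1-p_{ik}+\xi)v_{ik}-D\ \ge\ 2(\delta_i-\xi)v_{ki}-D\ \ge\ x_i(\delta_i-\xi)\log t-D.$$

The two tables record different rounds, so these flips add up:

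$$L(t)\ge b_\xi\log t-K^2D,\qquad\text{where }b_\xi=\kappa-\xi+\sum_{i\succ k}x_i(\delta_i-\xi).\tag{14}$$

By (7), $\Pi(\mathbf P,k)\ge b_\xi$, and $b_\xi\to b$ as $\xi\to0$.

Now suppose $L(T)\le a\log T$ with $a<b$. Choose $\xi$ small enough for Appendix F and such that $b_\xi>a$. By (14), the number of self-duels of $k$ is at most

$$\min\big\{T,\ T^{a/b_\xi}\,2^{K^2D/b_\xi}\big\}.$$

Its expectation is $o(T)$ by dominated convergence. By (13), the expected number of duels between distinct arms is $\mathcal O(\log^2T)$. □

### H. Proof of Theorem IV.4

Label the arms other than $k$, and the numbers $y_i$, by the integers modulo $K-1$. Arrange the numbers so that $y_0>0$. For a small $\varepsilon>0$, define $\mathbf Q$ by

$$q_{ki}=\tfrac12+\varepsilon,\qquad q_{i+1,i}=1-\varepsilon,$$

and give every other pair the probabilities $1/2\pm\varepsilon$, in either direction. Since $K-1\ge3$, the *cycle pairs* $\{i,i+1\}$ are distinct. Thus $\mathbf Q$ is well defined and lies in $\mathcal P$, with winner $k$.

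For small $\varepsilon$, the cheapest witness against $i$ is $i+1$, and $c_i(\mathbf Q)=2/d(1-\varepsilon)\le3$. By (1), every pair outside the cycle has $\bar r\ge1-12\varepsilon^2$.

For each label $a$, form $\mathbf P^a$ from $\mathbf Q$ as follows.

- Set $p^a_{ik}=1/2+y_{i-a}$ whenever $y_{i-a}>0$.
- Set $p^a_{aj}=\max\{q_{aj},1/2+\varepsilon\}$ for every $j\notin\{a,k\}$.

Then $\mathbf P^a\in\mathcal P$ has winner $a$, and the target has the required margins. Disguising $\mathbf P^a$ as $\mathbf Q$ is a successful attack, and the learner's transcript has the same law for every $a$.

Average $|p^a_{ij}-q_{ij}|$ over $a$. On a cycle pair, the average is $1/(2(K-1))$. On any other pair, it is at most $\bar y+2\varepsilon$.

Take a subsequence along which the counts in Lemma A.2(b) converge. By (4) and (10), the limiting normalized cost, averaged over $a$, is at most

$$\frac1{2d(1-\varepsilon)}+\frac1{4(K-1)}\sum_{i\ne k}c_i(J_i-1)+(\bar y+2\varepsilon)\sum_{\{i,j\}\text{ not in the cycle}}n_{ij}.$$

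By (9), this is at most

$$\frac1{2d(1-\varepsilon)}+x\max\Big\{\frac1{4(K-1)},\ \frac{\bar y+2\varepsilon}{1-12\varepsilon^2}\Big\}.$$

Some $a$ has limiting cost no larger than the average. Since $\bar y\ge1/(4(K-1))$, the last expression tends to $1/2+x\bar y$ as $\varepsilon\to0$. □
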